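# $(f,\Gamma)$-Divergences: Sharp Stability of the Infimal Convolution and a Characterization of Transport Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birrell, Dupuis, Katsoulakis, Pantazis and Rey-Bellet proved that an $(f,\Gamma)$-divergence is the infimal convolution of an $f$-divergence and an integral probability metric (IPM), attained at a unique intermediate measure when $f$ is strictly convex. We give a sharp quantitative form of this theorem. For every convex class $\Gamma$ of bounded test functions containing $0$, we determine the best Lipschitz constant of the intermediate measure in total variation, uniformly over the reference measure and the scale of $\Gamma$. It is a geometric quantity $\kappa(\Gamma)$ that does not depend on $f$. We then prove a gap theorem: either $\kappa(\Gamma)\le1$ or $\kappa(\Gamma)\ge2$, and every value in $[2,\infty]$ occurs. For continuous test functions on a Polish space, the first alternative holds exactly when the IPM is an optimal transport cost. In the Kullback–Leibler case, any Lipschitz bound below $2$ for one fixed $\Gamma$ already forces the intermediate measure to satisfy the data processing inequality for all $f$-divergences.

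## 1 Introduction

Comparing a model with data often calls for a discrepancy that tolerates both heavy tails and mutually singular distributions. The $(f,\Gamma)$-divergences of Birrell et al. [3] were designed for this purpose. Given a convex function $f$ with Legendre transform $f^*$ and a class $\Gamma$ of bounded test functions, they are defined by

$$D_f^\Gamma(Q\|P)=\sup_{g\in\Gamma}\{E_Q[g]-\Lambda_f^P[g]\},\qquad \Lambda_f^P[g]=\inf_{\nu\in\mathbb R}\{\nu+E_P[f^*(g-\nu)]\}.\tag{1}$$

The main result of that paper [3, Theorem 2.15] relates (1) to the classical $f$-divergence $D_f$ and to the IPM $W^\Gamma(Q,P)=\sup_{g\in\Gamma}\{E_Q[g]-E_P[g]\}$. For admissible $f$, and a closed convex class $\Gamma\ni0$ of continuous functions on a Polish space, it states that

$$D_f^\Gamma(Q\|P)=\inf_{\eta}\{D_f(\eta\|P)+W^\Gamma(Q,\eta)\}.\tag{2}$$

It also states that a finite infimum is attained, at a unique probability measure $\eta_*=\eta_*(Q,P)$ if $f$ is strictly convex, and it deduces the divergence property. The measure $\eta_*$ is the reweighting of $P$ from which mass is then moved to $Q$. The theorem does not say how far $\eta_*$ can move when $Q$ or $P$ is perturbed, for instance when a small fraction of the data is corrupted. That question is the subject of this paper.

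Related duality formulas appear in [1, 6, 9, 12], and other regularizations of $f$-divergences are studied in [2, 16, 18]. The closest stability results concern transport costs. Jacobs, Kim and Tong [10] proved that minimizing a convex integral functional plus a transport cost is an $L^1$-contraction, for smooth twisted costs on Euclidean domains. Léger and Sylvestre [11] used submodularity to obtain comparison principles for continuous costs on compact spaces. The link between lattice operations and exact contractivity is also familiar from nonlinear Dirichlet forms [5]. For linear subspaces of $\mathbb R^n$, bounds on weighted projections that are uniform in the weights are classical [17] and are governed by circuit imbalance measures [7]. Our constant is a nonlinear, infinite-dimensional relative of those measures.

Contraction for transport costs is therefore a known phenomenon, and we do not claim it. To our knowledge, the following results are new.

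1. We identify the optimal stability constant in (2) for an arbitrary IPM and show that it is independent of $f$ (Parts 2 and 3 of Theorem 2.3).
2. We prove that this constant never lies strictly between $1$ and $2$ (Theorem 2.5), and that the gap cannot be enlarged (Section 3).
3. We obtain a converse to the contraction principle. Among IPMs generated by continuous functions, only transport costs admit a constant below $2$ (Theorem 2.6).
4. In the Kullback–Leibler (KL) case we prove the gap and the converse at a single scale, where a constant below $2$ is equivalent to a data processing inequality for the nonlinear map $Q\mapsto\eta_*$ (Theorem 2.5).

Section 2 contains the definitions and main theorems. Section 3 computes the constant in examples, and Section 4 concludes. The proofs of the theorems are in the appendices.

## 2 Construction and Properties of the Exchange Constant

### 2.1 Notation

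Let $(\Omega,\mathcal M)$ be a measurable space, $\mathcal M_b(\Omega)$ its bounded measurable functions, and $\mathcal P(\Omega)$ its probability measures. We write $\langle g,N\rangle=\int g\,dN$.

Let $X$ be the space of finite signed measures of total mass zero, normed by $\|N\|=\frac12|N|(\Omega)$. Thus $\|Q-P\|$ is the total variation distance. For $\mu\in\mathcal P(\Omega)$, put $X_\mu=\{N\in X:N\ll\mu\}$. The dual of this Banach space is $L^\infty(\mu)/\mathbb R$, with norm $\operatorname{osc}g=\operatorname{ess\,sup}g-\operatorname{ess\,inf}g$.

A **test class** is a convex set $\Gamma\subset\mathcal M_b(\Omega)$ containing $0$. Put $W(N)=\sup_{g\in\Gamma}\langle g,N\rangle$, so that $W^\Gamma(Q,P)=W(Q-P)$, and define

$$\widehat\Gamma=\{g\in\mathcal M_b(\Omega):\langle g,\cdot\rangle\le W\text{ on }X\},\qquad \Gamma^\mu=\{g\in L^\infty(\mu):\langle g,\cdot\rangle\le W\text{ on }X_\mu\}.$$

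The first set is the largest class generating $W^\Gamma$, as in Müller [13]. Both sets are convex, contain $\Gamma$, and are invariant under adding constants. A set of functions is a **lattice** if it is closed under the pointwise maximum $\vee$ and minimum $\wedge$.

### 2.2 Background on $f$-Divergences

A **generator** is a convex, lower semicontinuous (LSC) function $f:\mathbb R\to(-\infty,\infty]$ that is finite near $1$ and has $f(1)=0$. We set $D_f(Q\|P)=E_P[f(dQ/dP)]$ if $Q\ll P$, and $D_f(Q\|P)=\infty$ otherwise.

As in [3], $f$ is **admissible** if $f^*$ is finite on $\mathbb R$ and $\lim_{y\to-\infty}f^*(y)<\infty$. Then $f=\infty$ on $(-\infty,0)$, $f(x)/x\to\infty$ as $x\to\infty$, and $f^*$ is nondecreasing. For $g\in\mathcal M_b(\Omega)$, the Gibbs variational formula [3, Appendix B] reads

$$\Lambda_f^P[g]=\sup_{\eta\in\mathcal P(\Omega)}\{E_\eta[g]-D_f(\eta\|P)\}.\tag{3}$$

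If $f$ is also strictly convex on its domain, then $f^*$ is $C^1$ [14, Theorem 26.3]. In this case we write

$$\varphi=(f^*)',\qquad t_0=f'_+(1).$$

The function $\varphi$ is continuous, nonnegative and nondecreasing, with $\varphi(t_0)=1$ and $\varphi>1$ on $(t_0,\infty)$. The main examples are $f_{KL}(x)=x\log x$ and $(x^p-1)/(p(p-1))$ with $p>1$, both on $x\ge0$.

### 2.3 Definition of the Exchange Constant and the Stability Theorem

We first name the quantity to be computed.

**Definition 2.1.** Let $f$ be admissible and strictly convex, and let $\Gamma$ be a test class. Set

$$L(f,\Gamma)=\sup\frac{\|\eta_*(Q_0,P)-\eta_*(Q_1,P)\|}{\|Q_0-Q_1\|},$$

where the supremum is over all $P$ and $Q_0\ne Q_1$ with $D_f^\Gamma(Q_i\|P)<\infty$. Restricting to $P,Q_0,Q_1\ll\mu$ defines $L_\mu(f,\Gamma)$. Here and in (4), an empty supremum is $0$.

The answer depends on how two test functions can be moved toward each other without leaving the class.

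**Definition 2.2.** Fix $\mu\in\mathcal P(\Omega)$. A pair of probability measures $\alpha,\beta\ll\mu$ is **adapted** to a pair of functions $(g_0,g_1)$ if $g_0>g_1$ $\alpha$-a.s. and $g_0<g_1$ $\beta$-a.s. An **exchange** for $g_0,g_1\in\Gamma^\mu$ is a function $v$ such that $g_0-v\in\Gamma^\mu$ and $g_1+v\in\Gamma^\mu$. Let

$$\kappa_\mu(\Gamma)=\sup_{\substack{g_0,g_1\in\Gamma^\mu\\(\alpha,\beta)\text{ adapted}}}\ \inf\left\{\frac{\operatorname{osc}v}{\langle v,\alpha-\beta\rangle}:v\text{ an exchange},\ \langle v,\alpha-\beta\rangle>0\right\}.\tag{4}$$

The **exchange constant** of $\Gamma$ is $\kappa(\Gamma)=\sup_\mu\kappa_\mu(\Gamma)$.

The choice $v=g_0-g_1$ is always available, and every ratio in (4) is at least $1$. Hence $\kappa(\Gamma)=0$ if $\Gamma$ consists of constants, and $\kappa(\Gamma)\ge1$ otherwise. Moreover, $\kappa(\delta\Gamma)=\kappa(\Gamma)$ for all $\delta>0$.

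Our first main result is proved in Appendix B.

**Theorem 2.3.** *Let $f$ be admissible, let $\Gamma$ be a test class, and write $\kappa=\kappa(\Gamma)$.*

1. *Infimal Convolution Formula: Equation (2) holds for all $Q,P\in\mathcal P(\Omega)$. A finite infimum is attained, and the minimizer is unique if $f$ is strictly convex. If $f$ is not affine on any neighborhood of $1$, then $D_f^\Gamma(Q\|P)=0$ if and only if $W^\Gamma(Q,P)=0$.*

2. *Stability: Suppose $f$ is strictly convex and $\kappa<\infty$. Whenever the two divergences involved are finite,*
$$\|\eta_*(Q_0,P)-\eta_*(Q_1,P)\|\le\kappa\,\|Q_0-Q_1\|.\tag{5}$$
*If also $R=\sup_{g\in\Gamma}(\sup g-\inf g)<\infty$, then*
$$\|\eta_*(Q_0,P_0)-\eta_*(Q_1,P_1)\|\le\kappa\,\|Q_0-Q_1\|+(\kappa+1)\,\varphi(t_0+R)\,\|P_0-P_1\|.\tag{6}$$

3. *Optimality: If $f$ is strictly convex, and differentiable near $1$, then*
$$\sup_{\delta>0}L(f,\delta\Gamma)=\lim_{\delta\searrow0}L(f,\delta\Gamma)=\kappa(\Gamma)\quad\text{in }[0,\infty].\tag{7}$$

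**Remark 2.4.** Part 1 recovers [3, Theorem 2.15], since the strict admissibility of $\Gamma$ assumed there immediately makes $W^\Gamma$ separate measures. The removal of the topological hypotheses uses a standard compactness argument; compare [1]. The improvement lies in Parts 2 and 3. The constant in (5) is optimal for each individual family $\{\delta\Gamma\}_{\delta>0}$, and this is the family along which $D_f^\Gamma$ interpolates between $D_f$ and $W^\Gamma$ [3, Theorem 2.17].

### 2.4 The Gap Theorem and Transport Costs

The next two theorems are proved in Appendix C.

**Theorem 2.5 (Gap Theorem).** *For a test class $\Gamma$, the following are equivalent.*

- *(a) $\kappa(\Gamma)<2$.*
- *(b) $\kappa(\Gamma)\le1$.*
- *(c) $\widehat\Gamma$ is a lattice.*
- *(d) $L(f_{KL},\Gamma)<2$.*
- *(e) For $f=f_{KL}$, every generator $h$, and all $P,Q_0,Q_1$ with $D_f^\Gamma(Q_i\|P)<\infty$,*
$$D_h\big(\eta_*(Q_0,P)\,\|\,\eta_*(Q_1,P)\big)\le D_h(Q_0\|Q_1).$$

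*These conditions hold in particular when $\Gamma+\mathbb R$ is a lattice.*

**Theorem 2.6.** *Let $S$ be a Polish space and let $\Gamma\subset C_b(S)$ be a test class. Conditions (a)–(e) hold if and only if there is an LSC cost $c:S\times S\to[0,\infty]$ such that*

$$W^\Gamma(Q,P)=\inf\left\{\int c\,d\pi:\pi\text{ has marginals }Q,P\right\}\quad\text{for all }Q,P\in\mathcal P(S).\tag{8}$$

Four of the five examples of strictly admissible classes listed in [3] satisfy these conditions. They are $C_b(S)$ and the classes generating the Wasserstein, total variation and Dudley metrics. In each case $\Gamma+\mathbb R$ is a lattice. The fifth example, which generates the maximum mean discrepancy (MMD), is treated next.

## 3 Examples: Dirac Masses

Lower bounds on the constants can be obtained from measures on very few points.

**Proposition 3.1.** *Let $N\in X$ and $k\in\Gamma$ satisfy $\langle k,N\rangle=W(N)$. Suppose $g(x)-g(z)>k(x)-k(z)$ for some $g\in\Gamma$ and $x,z\in\Omega$. Then*

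$$\kappa(\Gamma)\ge L(f_{KL},\Gamma)\ge\|\delta_x-\delta_z-N\|^{-1}.$$

*Proof.* The first inequality is (5). For the second, choose $\mu$ dominating $\delta_x$, $\delta_z$ and $N$, and consider the cone $\Gamma_{\mu,k}$ of Lemma C.2. For a suitable constant $t$, the pair $(\delta_x,\delta_z)$ is adapted to $(g-k+t,0)$. Every exchange $v$ for this pair, relative to the cone, satisfies $\langle v,N\rangle\le0$. Hence

$$\langle v,\delta_x-\delta_z\rangle\le\operatorname{osc}v\;\|\delta_x-\delta_z-N\|,$$

and Lemma C.2 gives the claim. ∎

For three points $x,y,z$ and $0<\theta\le\frac12$, let $N_\theta=(1-\theta)\delta_x+\theta\delta_y-\delta_z$. In both examples below, $\|\delta_x-\delta_z-N_\theta\|=\theta$.

**Example 3.2 (MMD).** Let $\Gamma\subset\mathcal M_b(\Omega)$ be the unit ball of a reproducing kernel Hilbert space with feature map $\Phi$. Suppose $\Phi(x),\Phi(y),\Phi(z)$ are not collinear. For a characteristic kernel on a Polish space, any three distinct points will do.

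Let $k$ and $g$ be the unit vectors in the directions $\int\Phi\,dN_\theta$ and $\Phi(x)-\Phi(z)$. These directions differ, so the strict Cauchy–Schwarz inequality gives the hypothesis of Proposition 3.1. Letting $\theta\to0$ yields

$$\kappa(\Gamma)=L(f_{KL},\Gamma)=\infty.$$

**Example 3.3 (Every value in $[2,\infty)$).** Let $\Omega=\{x,y,z\}$ and $\Gamma=\{g:\langle g,N_\theta\rangle\le1\}$. This class is strictly admissible in the sense of [3]. We claim that

$$\kappa(\Gamma)=L(f_{KL},\Gamma)=1/\theta.$$

For the lower bound, apply Proposition 3.1 with any $k$ on the boundary of $\Gamma$. A suitable $g$ is obtained by raising $k(x)$ and sufficiently lowering $k(y)$.

For the upper bound, let $(\alpha,\beta)$ be adapted to $(g_0,g_1)$, and put $u=g_0-g_1$ and $U=\{u>0\}$. If $\mu$ does not have full support, then $\Gamma^\mu=L^\infty(\mu)$ and $1_U$ is an exchange with ratio $1$.

Otherwise $\Gamma^\mu=\Gamma$. Small positive multiples of a function $v$ are then exchanges whenever $\langle v,N_\theta\rangle$ is zero or has the sign of $\langle u,N_\theta\rangle$. If $N_\theta(U)=0$ or $N_\theta(U)\langle u,N_\theta\rangle>0$, take $v=1_U$. In the remaining case there is a point $i$ with $u(i)N_\theta(\{i\})N_\theta(U)<0$, and we take

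$$v=1_U-\frac{N_\theta(U)}{N_\theta(\{i\})}1_{\{i\}}.$$

Then $\langle v,N_\theta\rangle=0$, $\langle v,\alpha-\beta\rangle\ge1$, and

$$\operatorname{osc}v\le1+\frac{|N_\theta(U)|}{|N_\theta(\{i\})|}=\frac{|N_\theta(U\triangle\{i\})|}{|N_\theta(\{i\})|}\le\frac1\theta .$$

This proves the claim. Together with Theorem 2.5, the examples show that the set of possible exchange constants is exactly $\{0,1\}\cup[2,\infty]$.

## 4 Conclusion

We have supplemented existence and uniqueness in the infimal convolution theorem with an optimal stability estimate. Its constant depends only on the test class, and it separates transport costs from all other IPMs by a factor of at least two. Two questions remain. For a single class $\Gamma$ that is not a cone, we have not determined $L(f,\Gamma)$ in general. We also do not claim that the coefficient of $\|P_0-P_1\|$ in (6) is optimal.

## Appendix A. Tools from Convex Analysis

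Besides the Hahn–Banach theorem, we use the following two variational principles.

- **Ekeland [8].** Let $F$ be proper, LSC and bounded below on a complete metric space. Given $x_0$ with $F(x_0)<\infty$ and $\epsilon>0$, there is an $x$ with $F(x)\le F(x_0)$ that minimizes $F+\epsilon\,d(\cdot,x)$.
- **Brøndsted–Rockafellar [4].** Let $F$ be proper, convex and LSC on a Banach space. Suppose $F(y)\ge F(x)+\langle g,y-x\rangle-\tau^2$ for all $y$. Then there are $x'$ and $g'\in\partial F(x')$ with $\|x'-x\|\le\tau$ and $\|g'-g\|\le\tau$.

The function $W$ is nonnegative, sublinear and LSC on $X_\mu$. We have $g\in\partial W(N)$ if and only if $g\in\Gamma^\mu$ and $\langle g,N\rangle=W(N)$. The set $\Gamma^\mu/\mathbb R$ is complete for the metric given by $\operatorname{osc}$. If $\mu'\ll\mu$, each element of $\Gamma^\mu$ defines an element of $\Gamma^{\mu'}$.

**Lemma A.1.** *Let $C_\mu$ be the closure of $\Gamma+\mathbb R$ in $L^2(\mu)$. Then $\Gamma^\mu\subset C_\mu$. If $N\in X_\mu$ has bounded density, then $\langle w,N\rangle\le W(N)$ for all $w\in C_\mu$.*

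*Proof.* A function $g\notin C_\mu$ is strictly separated from $C_\mu$ by some $z\in L^2(\mu)$. Since $C_\mu$ contains the constants, $z$ has mean zero. Thus $z\mu\in X_\mu$ and $\langle g,z\mu\rangle>W(z\mu)$, so $g\notin\Gamma^\mu$. The second assertion follows by continuity. ∎

Call $N\in X_\mu$ an **$\epsilon$-normal** at $g\in\Gamma^\mu$ if $\langle w-g,N\rangle\le\epsilon\operatorname{osc}(w-g)$ for all $w\in\Gamma^\mu$.

**Lemma A.2.** *Suppose $\kappa_\mu(\Gamma)\le K<\infty$. If $N_i$ is an $\epsilon$-normal at $g_i$ for $i=0,1$, and $(\alpha,\beta)$ is adapted to $(g_0,g_1)$, then for every $s>0$,*

$$s\le K\big(\|s(\alpha-\beta)+N_0-N_1\|+2\epsilon\big).$$

*Proof.* An exchange $v$ satisfies $-\langle v,N_0\rangle\le\epsilon\operatorname{osc}v$ and $\langle v,N_1\rangle\le\epsilon\operatorname{osc}v$. Therefore

$$s\langle v,\alpha-\beta\rangle\le\operatorname{osc}v\,\big(\|s(\alpha-\beta)+N_0-N_1\|+2\epsilon\big).$$

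Divide by $\langle v,\alpha-\beta\rangle>0$ and take the infimum over $v$. ∎

## Appendix B. Proof of the Stability Theorem

### B.1 Proof of Part 1

By (3), the left side of (2) is at most the right side. For the converse, assume $D=D_f^\Gamma(Q\|P)<\infty$, and set $F(\eta,g)=D_f(\eta\|P)+\langle g,Q-\eta\rangle$.

Identify measures $\eta\ll P$ with their densities. The sublevel sets of $D_f(\cdot\|P)$ are convex, closed in $L^1(P)$ by Fatou's lemma, and uniformly integrable because $f$ is superlinear. By the Dunford–Pettis theorem they are weakly compact. Hence so are the sets $A_g=\{\eta:F(\eta,g)\le D\}$.

Let $G$ be the convex hull of $g_1,\dots,g_n\in\Gamma$. Put $B=2\max_i\|g_i\|_\infty$ and $Y=\{\eta:D_f(\eta\|P)\le B\}$. For $g\in G$ and $\eta\notin Y$ we have $F(\eta,g)>F(P,g)$. Thus (3) gives

$$\min_YF(\cdot,g)=E_Q[g]-\Lambda_f^P[g]\le D.$$

Both $Y$ and $G$ are compact and convex, and $F$ is convex and LSC in $\eta$ and affine and continuous in $g$. Sion's minimax theorem [15] therefore gives $\min_Y\max_GF\le D$. So the sets $A_g$, $g\in\Gamma$, have the finite intersection property. A point $\eta_*$ common to all of them satisfies $D_f(\eta_*\|P)+W^\Gamma(Q,\eta_*)\le D$. This proves (2) and attainment.

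If $f$ is strictly convex, so is the objective in (2) where it is finite, which gives uniqueness. If $f$ is not affine near $1$, then $D_f(\eta\|P)=0$ only for $\eta=P$. Since both terms in (2) are nonnegative, the last assertion follows from attainment. ∎

### B.2 Proof of Part 2

The supremum in (1) need not be attained. The next lemma provides a substitute for a maximizer.

**Lemma B.1.** *Let $f$ be admissible and strictly convex. Suppose $Q,P\ll\mu$ and $D=D_f^\Gamma(Q\|P)<\infty$. There are $g_n\in\Gamma^\mu$ such that $\eta_n=\varphi(g_n)P$ is a probability measure, $Q-\eta_n$ is a $2^{-n}$-normal at $g_n$, and $\|\eta_n-\eta_*(Q,P)\|\to0$.*

*Proof.* Put $\rho=d\eta_*/dP$ and $H(g)=E_Q[g]-E_P[f^*(g)]$. For $g\in\Gamma^\mu$ we have $\langle g,Q-\eta_*\rangle\le W(Q-\eta_*)$, and hence

$$0\le E_P[f(\rho)+f^*(g)-\rho g]\le D-H(g).\tag{9}$$

It follows that $G(g)=E_Q[g]-\Lambda_f^P[g]=\sup_\nu H(g-\nu)$ has supremum $D$ on $\Gamma^\mu$. The functional $\Lambda_f^P$ is monotone and commutes with adding constants, so $G$ is Lipschitz on $\Gamma^\mu/\mathbb R$. Ekeland's principle gives $g_n\in\Gamma^\mu$ with

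$$G(g_n)\ge D-2^{-n},\qquad G(w)\le G(g_n)+2^{-n}\operatorname{osc}(w-g_n)\quad(w\in\Gamma^\mu).$$

By the intermediate value theorem, we may add a constant to $g_n$ so that $E_P[\varphi(g_n)]=1$. Then $\nu=0$ is a critical point of the concave function $\nu\mapsto H(g_n-\nu)$, so $G(g_n)=H(g_n)$. For $w\in\Gamma^\mu$ and $0<s\le1$ we obtain

$$H(g_n+s(w-g_n))-H(g_n)\le2^{-n}s\operatorname{osc}(w-g_n).$$

Dividing by $s$ and letting $s\to0$ shows that $Q-\eta_n$ is a $2^{-n}$-normal at $g_n$.

Let $\rho_n=\varphi(g_n)$, so that $g_n\in\partial f(\rho_n)$ pointwise. Then

$$f(\rho)+f^*(g_n)-\rho g_n=f(\rho)-f(\rho_n)-g_n(\rho-\rho_n)\ge f(\rho)+f(\rho_n)-2f\Big(\frac{\rho+\rho_n}2\Big).$$

By (9) the left side has summable expectations, so it tends to $0$ $P$-a.s. The right side is positive when $\rho_n\ne\rho$, and it is nondecreasing as $\rho_n$ moves away from $\rho$ in either direction. Thus $\rho_n\to\rho$ $P$-a.s., and Scheffé's lemma completes the proof. ∎

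We now prove (5) and (6) together. Let $\mu$ dominate $Q_0,Q_1,P_0,P_1$. For $i=0,1$, take the $n$-th function $g_i$ supplied by Lemma B.1 for $(Q_i,P_i)$. Write $\rho_i=\varphi(g_i)$, $\eta_i=\rho_iP_i$, $N_i=Q_i-\eta_i$ and $\epsilon=2^{-n}$. Decompose

$$\eta_0-\eta_1=m+r,\qquad m=(\rho_0-\rho_1)P_1,\qquad r=\rho_0(P_0-P_1).$$

Let $s=\min\{m^+(\Omega),m^-(\Omega)\}$ and $\ell=\max\{r^+(\Omega),r^-(\Omega)\}$.

If $s>0$, let $\alpha,\beta$ be the normalizations of $m^+,m^-$ and put $m'=s(\alpha-\beta)$. Since $\varphi$ is nondecreasing, $(\alpha,\beta)$ is adapted to $(g_0,g_1)$. If $s=0$, put $m'=0$. In both cases $|m-m'|(\Omega)=|m(\Omega)|=|r(\Omega)|$, so

$$\|\eta_0-\eta_1-m'\|\le\tfrac12\big(|r(\Omega)|+|r|(\Omega)\big)=\ell.$$

Consequently $\|m'+N_0-N_1\|\le\|Q_0-Q_1\|+\ell$. Lemma A.2 gives $s\le\kappa(\|Q_0-Q_1\|+\ell+2\epsilon)$, which is trivial when $s=0$. Therefore

$$\|\eta_0-\eta_1\|\le s+\ell\le\kappa\|Q_0-Q_1\|+(\kappa+1)\ell+2\kappa\epsilon.$$

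If $P_0=P_1$, then $\ell=0$, and letting $n\to\infty$ proves (5).

If $R<\infty$, then $W\le R\|\cdot\|$, so $\operatorname{osc}g_0\le R$. The normalization $E_{P_0}[\varphi(g_0)]=1$ forces $\operatorname{ess\,inf}g_0\le t_0$. Hence $\rho_0\le\varphi(t_0+R)$ $\mu$-a.e., and $\ell\le\varphi(t_0+R)\|P_0-P_1\|$. Letting $n\to\infty$ proves (6). ∎

### B.3 Proof of Part 3

We prove a more general lower bound, which is needed again in Appendix C. Taking $\Gamma_j=\Gamma$ and combining it with (5) gives (7).

**Proposition B.2.** *Let $f$ be as in Part 3. Let $\Gamma_1\subset\Gamma_2\subset\cdots$ be test classes with union $\Gamma$, and let $0<\delta_j\to0$. For every $\mu\in\mathcal P(\Omega)$,*

$$\liminf_{j\to\infty}L_\mu(f,\delta_j\Gamma_j)\ge\kappa_\mu(\Gamma).$$

*Proof.* Let $0<K<\kappa_\mu(\Gamma)$. Choose $g_0,g_1\in\Gamma^\mu$ and an adapted pair $(\alpha,\beta)$ such that

$$K\langle v,\alpha-\beta\rangle\le\operatorname{osc}v\quad\text{for every exchange }v.\tag{10}$$

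*Step 1: Dualizing (10).* The functions $e_i(N)=W(N)-\langle g_i,N\rangle$ are nonnegative and sublinear on $X_\mu$. We claim that for every $s>0$ there are $N_0,N_1\in X_\mu$ with

$$e_0(N_0)+e_1(N_1)\le s,\qquad\|\alpha-\beta+N_0-N_1\|\le1/K+s.\tag{11}$$

The set $Z=\{N_1-N_0:e_0(N_0)+e_1(N_1)\le s\}$ is convex and contains $0$. If the claim fails, then $\alpha-\beta$ is at distance greater than $1/K$ from $Z$. Separation gives $v$ with $\operatorname{osc}v=1$ and

$$\langle v,\alpha-\beta\rangle>1/K+M,\qquad M=\sup_Z\langle v,\cdot\rangle\in[0,\infty).$$

Choose $t>0$ with $tM\le s$. If $e_1(N)<r$, then $sN/r\in Z$, so $t\langle v,N\rangle\le r$. Hence $t\langle v,\cdot\rangle\le e_1$, which means $g_1+tv\in\Gamma^\mu$. In the same way $g_0-tv\in\Gamma^\mu$. Thus $tv$ is an exchange that violates (10). This proves the claim.

*Step 2: Passing to exact subgradients.* Fix $\epsilon\in(0,1)$, and choose $\tau\in(0,\epsilon)$ with

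$$\alpha(g_0-g_1>3\tau)>1-\epsilon,\qquad\beta(g_0-g_1<-3\tau)>1-\epsilon.\tag{12}$$

Take $N_0,N_1$ from (11) with $s=\tau^2/2$. Apply Lemma A.1 to the normalization of $\alpha+\beta+|N_0|+|N_1|$. It lets us replace $g_0,g_1$ by elements of $\Gamma+\mathbb R$ for which (12) still holds and $W(N_i)-\langle g_i,N_i\rangle\le\tau^2$. Let $\alpha',\beta'$ be $\alpha,\beta$ conditioned on the resulting events in (12).

Let $W_j\le W$ be the support function of $\Gamma_j$. For large $j$ we have $g_i\in\Gamma_j+\mathbb R$, and so

$$W_j(N)\ge\langle g_i,N\rangle\ge W_j(N_i)+\langle g_i,N-N_i\rangle-\tau^2\qquad(N\in X_\mu).$$

The Brøndsted–Rockafellar theorem gives $N_i^j\in X_\mu$ and $g_i^j\in\partial W_j(N_i^j)$ with $\|N_i^j-N_i\|\le\tau$ and, for a suitable representative, $|g_i^j-g_i|\le\tau$. Therefore $g_0^j-g_1^j>\tau$ $\alpha'$-a.s., $g_0^j-g_1^j<-\tau$ $\beta'$-a.s., and

$$\|\alpha'-\beta'+N_0^j-N_1^j\|\le1/K+5\epsilon.\tag{13}$$

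There is a constant $B$ with $|g_i^j|\le B$ for all these $j$, and the measures $\sigma_j=|N_0^j|+|N_1^j|$ have bounded total mass.

*Step 3: Construction of $P$, $Q_0$ and $Q_1$.* Since $f$ is differentiable near $1$, we have $f'(\varphi(t))=t$ near $t_0$. In particular, $\varphi$ is strictly increasing there. For large $j$ and $|t-t_0|\le\delta_jB$, define

$$\rho_i=\varphi(t+\delta_jg_i^j),\qquad b=1+2\int(\rho_0-\rho_1)\,d\sigma_j,\qquad\Pi=\frac{\alpha'}{\rho_0-\rho_1}+\frac{b\,\beta'}{\rho_1-\rho_0}+2\sigma_j.$$

As $j\to\infty$, both $\rho_i$ and $b$ tend to $1$ uniformly, so we may assume that they exceed $1/2$. For fixed $j$, the two denominators are bounded below by a positive constant, $\alpha'$-a.s. and $\beta'$-a.s. respectively, uniformly in $t$. Thus $\Pi\ll\mu$ is a nonzero finite positive measure, and $t\mapsto\int(\rho_0-1)\,d\Pi$ is continuous. This function is nonpositive at $t_0-\delta_jB$ and nonnegative at $t_0+\delta_jB$. Fix $t$ at one of its zeros.

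By the choice of $b$, the measure

$$m_j=(\rho_0-\rho_1)\Pi=\alpha'-b\beta'+2(\rho_0-\rho_1)\sigma_j$$

has total mass zero. Moreover, $m_j\to\alpha'-\beta'$ in norm. Set

$$P=\Pi/\Pi(\Omega),\qquad\eta_i=\rho_iP,\qquad Q_i=\eta_i+N_i^j/\Pi(\Omega).$$

All of these have mass one, and $Q_i\ge0$ because $\rho_i\Pi\ge\sigma_j\ge|N_i^j|$.

*Step 4: Verification.* Put $w_i=t+\delta_jg_i^j$. For any probability measure $\eta\ll P$,

$$D_f(\eta\|P)\ge E_\eta[w_i]-E_P[f^*(w_i)],\qquad\delta_jW_j(Q_i-\eta)\ge\langle w_i,Q_i-\eta\rangle.$$

The sum of the right sides is finite and independent of $\eta$. Both inequalities are equalities at $\eta=\eta_i$, because $\rho_i=\varphi(w_i)$ and $g_i^j\in\partial W_j(N_i^j)$. Hence $\eta_i=\eta_*(Q_i,P)$ for the class $\delta_j\Gamma_j$. It follows that

$$L_\mu(f,\delta_j\Gamma_j)\ge\frac{\|m_j\|}{\|m_j+N_0^j-N_1^j\|}.$$

The denominator is nonzero, since $\eta_0\neq\eta_1$ forces $Q_0\ne Q_1$. By (13) and $\|\alpha'-\beta'\|=1$, the lower limit of the right side is at least $(1/K+5\epsilon)^{-1}$. Let $\epsilon\to0$ and then $K\uparrow\kappa_\mu(\Gamma)$. ∎

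## Appendix C. Proofs of the Gap Theorem and the Characterization of Transport Costs

The main step is the following proposition. The threshold $2$ enters only in Step 3 of its proof.

**Proposition C.1.** *If $\kappa_\mu(\Gamma)<2$, then $C_\mu$ is a lattice.*

*Proof.* Fix $K\in[1,2)$ with $K\ge\kappa_\mu(\Gamma)$. We work in $L^2(\mu)$ and identify a function $n$ with the measure $n\mu$.

Let $A$ be a closed convex set with $A+\mathbb R=A$. A normal to $A$ at $g\in A$ is an $n\in L^2(\mu)$ with $\langle w-g,n\rangle\le0$ for all $w\in A$. Equivalently, $g$ is the projection of $g+n$ onto $A$. Normals have mean zero. Say that $A$ has **property (E)** if

$$K\|\alpha-\beta+n_0-n_1\|\ge1\tag{14}$$

whenever $n_i$ is a normal at $g_i$ and $(\alpha,\beta)$ is adapted to $(g_0,g_1)$.

We will use two elementary facts. First, a sequence in $A$ whose distance to $x$ tends to $\operatorname{dist}(x,A)$ converges to the projection of $x$ onto $A$. Second, suppose $g_i^j\to g_i$ in $L^2(\mu)$ and $(\alpha,\beta)$ is adapted to $(g_0,g_1)$. Conditioning $\alpha$ on $\{g_0^j>g_1^j\}$ and $\beta$ on $\{g_0^j<g_1^j\}$ gives pairs adapted to $(g_0^j,g_1^j)$ that converge to $(\alpha,\beta)$ in total variation. Inequalities of the form (14) therefore pass to $L^2$ limits of $(g_0,g_1,n_0,n_1)$.

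*Step 1: $C_\mu$ has property (E).* Let $n$ be a normal at $g$, and put $x=g+n$. Apply Ekeland's principle to $w\mapsto\frac12\operatorname{Var}_\mu(x-w)$ on $\Gamma^\mu/\mathbb R$. This gives a minimizing sequence $g^j$, which we normalize to have the same mean as $x$. Differentiating along segments shows that $n^j=x-g^j$ is an $\epsilon_j$-normal at $g^j$, with $\epsilon_j\to0$. Since $\Gamma^\mu$ is dense in $C_\mu$, we have $g^j\to g$ and $n^j\to n$. Do this for both $(g_0,n_0)$ and $(g_1,n_1)$, apply Lemma A.2 with $s=1$, and pass to the limit.

*Step 2: Tangent cones inherit property (E).* Suppose $A$ has (E) and $k\in A$. The sets $A_j=j(A-k)$ increase and have (E). The tangent cone $T_A(k)$ is the closure of their union. If $n$ is a normal to $T_A(k)$ at $g$, the projections $g^j$ of $g+n$ onto $A_j$ converge to $g$. The normals $g+n-g^j$ converge to $n$. Hence $T_A(k)$ has (E).

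*Step 3: If a closed convex cone $T$ has (E), and $V=T\cap(-T)$, then $1_{\{u>t\}}\in V$ for all $u\in V$ and $t\in\mathbb R$.* The set $V$ is a closed subspace containing the constants. Put

$$d=\sup\{\operatorname{dist}(1_{\{u>t\}},V):u\in V,\ t\in\mathbb R\}\le1.$$

Fix $u\in V$ and $t$ with $\mu(u=t)=0$, and suppose that $U=\{u>t\}$ has $0<\mu(U)<1$. Every element of the polar cone $T^\circ$ is a normal at both $u-t$ and $0$. By the bipolar theorem, $T^\circ-T^\circ$ is dense in $V^\perp$. Thus (14) gives

$$\|\alpha-\beta+z\|\ge1/K$$

for all $z\in V^\perp$ and all probability measures $\alpha,\beta\ll\mu$ carried by $U$ and $U^c$ respectively.

Separate this convex set of measures from the open ball of radius $1/K$ in $X_\mu$. We obtain $v\in L^\infty(\mu)$ with $\operatorname{osc}v\le K$ and $\langle v,\alpha-\beta+z\rangle\ge1$ throughout the set. Since $z$ ranges over a subspace, $v\in V^{\perp\perp}=V$. After adding a constant, we have $\operatorname{ess\,sup}_{U^c}v=0$ and $v\ge1$ on $U$. Consequently

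$$1_U=v-\int_1^{\operatorname{ess\,sup}v}1_{\{v>s\}}\,ds+\int_{\operatorname{ess\,inf}v}^0\big(1-1_{\{v>s\}}\big)\,ds.$$

Each integrand is within distance $d$ of $V$, and the two intervals have total length at most $K-1$. Minkowski's inequality gives $\operatorname{dist}(1_U,V)\le(K-1)d$.

This bound is trivial if $\mu(U)\in\{0,1\}$. It extends to the countably many $t$ with $\mu(u=t)>0$ by taking limits from the right. Hence $d\le(K-1)d$, and $K<2$ forces $d=0$.

*Step 4: If a closed convex cone $T$ has (E), then $1_{\{u>t\}}\in T$ for all $u\in T$ and $t\in\mathbb R$.* We may take $t=0$. Put $U=\{u>0\}$. For $0<\lambda<1$, let

$$J_\lambda(w)=E_\mu[\omega_w\,(w-1_U)^2],$$

where $\omega_w=\lambda$ on $(U\cap\{w>1\})\cup(U^c\cap\{w<0\})$ and $\omega_w=1$ elsewhere. This functional is convex, continuous and coercive, with gradient $G=2\omega_w(w-1_U)$. Let $w$ minimize it over $T$.

The gradient at $w$ pairs nonnegatively with $T'=T_T(w)$, so it is orthogonal to $V'=T'\cap(-T')$. Since $0,2w\in T$, we have $w\in V'$. By Steps 2 and 3, the indicators of $\{w>1\}$ and $\{w<0\}$ belong to $V'$. But $G>0$ on the first set and $G<0$ on the second, so both sets are null. Thus $\omega_w=1$ a.e., and for every $j>0$,

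$$\operatorname{dist}(1_U,T)^2\le J_\lambda(w)\le J_\lambda(ju).$$

As $\lambda\to0$, the right side tends to $E_\mu[1_U((1-ju)^+)^2]$. This tends to $0$ as $j\to\infty$. Hence $1_U\in T$.

*Step 5: Conclusion.* Let $T$ be as in Step 4, and let $u,u'\in T$. Apply Step 4 to $1_{\{u>t\}}+1_{\{u'>t\}}\in T$ at the levels $1/2$ and $3/2$. It shows that the indicators of all superlevel sets of $u\vee u'$ and $u\wedge u'$ lie in $T$. Any $L^2$ function is a limit of constants plus nonnegative combinations of the indicators of its superlevel sets. Therefore $T$ is a lattice.

By Steps 1 and 2, each set $k+T_{C_\mu}(k)$ with $k\in C_\mu$ is thus a lattice. Their intersection is $C_\mu$, because a point $x\notin C_\mu$ is excluded when $k$ is its projection onto $C_\mu$. So $C_\mu$ is a lattice. ∎

In the KL case, a change of reference measure allows us to work at a single scale.

**Lemma C.2.** *For $k\in\Gamma^\mu$, let $\Gamma'$ consist of all bounded measurable representatives of elements of $\Gamma^\mu-k$, and put $\Gamma_{\mu,k}=\bigcup_{j\ge1}j\Gamma'$. Then $\kappa_\mu(\Gamma_{\mu,k})\le L(f_{KL},\Gamma)$.*

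*Proof.* The support function of the test class $\Gamma'$ equals $W-\langle k,\cdot\rangle$ on $X_\mu$. Given $Q,P\ll\mu$, let $\widetilde P$ be the normalization of $e^{-k}P$. For $\eta\ll P$,

$$D_{f_{KL}}(\eta\|P)+W^{\Gamma'}(Q,\eta)=D_{f_{KL}}(\eta\|\widetilde P)+W^\Gamma(Q,\eta)+C,$$

where $C$ is finite and independent of $\eta$. The two problems have the same minimizer, so $L_\mu(f_{KL},\Gamma')\le L(f_{KL},\Gamma)$. Apply Proposition B.2 with $\Gamma_j=j\Gamma'$ and $\delta_j=1/j$. ∎

**Proof of Theorem 2.5.** We first show that (c) is equivalent to the statement

$$C_\mu\text{ is a lattice for every }\mu\in\mathcal P(\Omega),\tag{15}$$

and that (15) makes every $\Gamma^\mu$ a lattice.

By Lemma A.1, both $\Gamma+\mathbb R$ and $\widehat\Gamma$ are dense subsets of $C_\mu$. The lattice operations are continuous in $L^2$, so (15) holds if either set is a lattice.

Conversely, assume (15). Let $g,g'\in\Gamma^\mu$, let $0\ne N\in X_\mu$, and let $\mu'$ be the normalization of $|N|$. Then $g\vee g'$ and $g\wedge g'$ belong to $C_{\mu'}$. By Lemma A.1, their integrals against $N$ are at most $W(N)$. Hence $\Gamma^\mu$ is a lattice. Since $\mu$ is arbitrary, so is $\widehat\Gamma$.

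*(b)⇒(a)⇒(c).* The first implication is trivial, and the second is Proposition C.1.

*(c)⇒(b).* Given $g_0,g_1\in\Gamma^\mu$ and $\tau>0$, the function $v_\tau=(g_0-g_1)^+\wedge\tau$ is an exchange, because

$$g_0-v_\tau=(g_0\wedge g_1)\vee(g_0-\tau),\qquad g_1+v_\tau=(g_0\vee g_1)\wedge(g_1+\tau).\tag{16}$$

We have $\operatorname{osc}v_\tau\le\tau$. For an adapted pair, $\langle v_\tau,\alpha-\beta\rangle/\tau\to1$ as $\tau\to0$. Thus $\kappa(\Gamma)\le1$.

*(c)⇒(e).* Take $g_i,\eta_i,N_i,\epsilon$ as in Appendix B.2, with $P_0=P_1=P$ and $\varphi(y)=e^{y-1}$. Fix $\lambda>0$. The set $A=\{g_0>g_1+\log\lambda\}$ is where the density of $\eta_0-\lambda\eta_1$ is positive.

Apply (16) to $g_0$ and $g_1+\log\lambda$, use the $\epsilon$-normal inequalities, divide by $\tau$, and let $\tau\to0$. This gives $N_0(A)\ge-\epsilon$ and $N_1(A)\le\epsilon$. Therefore

$$(\eta_0-\lambda\eta_1)^+(\Omega)=(\eta_0-\lambda\eta_1)(A)\le(Q_0-\lambda Q_1)^+(\Omega)+(1+\lambda)\epsilon.$$

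In the limit, the minimizers $\eta_{*,i}=\eta_*(Q_i,P)$ satisfy

$$(\eta_{*,0}-\lambda\eta_{*,1})^+(\Omega)\le(Q_0-\lambda Q_1)^+(\Omega)\qquad(\lambda>0).\tag{17}$$

We may assume $Q_0\ll Q_1$. Letting $\lambda\to\infty$ in (17) shows that $\eta_{*,0}\ll\eta_{*,1}$. Then (17) is the desired inequality for the integrands $(x-\lambda)^+$, while affine integrands give equality. On $[0,\infty)$, every generator is an increasing limit of affine functions plus nonnegative combinations of these integrands. Monotone convergence gives (e).

*(e)⇒(d).* Let $\overline Q=(Q_0+Q_1)/2$, which has $D_f^\Gamma(\overline Q\|P)<\infty$ by convexity. Apply (e) with $h(x)=|x-1|/2$ to the pairs $(Q_i,\overline Q)$. The triangle inequality gives $L(f_{KL},\Gamma)\le1$.

*(d)⇒(c).* Let $g,g'\in\widehat\Gamma$, and let $w$ be $g\vee g'$ or $g\wedge g'$. Suppose $w\notin\widehat\Gamma$. Then $F=W-\langle w,\cdot\rangle$ takes a negative value on some $X_\mu$.

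The function $F+\|\cdot\|^2$ is LSC and bounded below on $X_\mu$, and by homogeneity of $F$ it is negative somewhere. Ekeland's principle gives $N$ with $F(N)<0$ that minimizes $F+\|\cdot\|^2+\|\cdot-N\|$. The last two terms are convex and continuous, so the subdifferential sum rule shows that $\partial F(N)\ne\emptyset$. Hence there is $k\in\Gamma^\mu$ with $\langle k,N\rangle=W(N)$.

Replace $\mu$ by the normalization of $\mu+|N|$. This leaves $X_\mu$ and $\Gamma^\mu$ unchanged and gives $N$ a bounded density. By Lemma C.2 and Proposition C.1, the $L^2(\mu)$ closure of $\Gamma_{\mu,k}$ is a lattice. It contains $g-k$ and $g'-k$, and hence $w-k$. Since $\langle\cdot,N\rangle\le0$ on this closure, $\langle w,N\rangle\le\langle k,N\rangle=W(N)$. This contradicts $F(N)<0$. ∎

**Proof of Theorem 2.6.** Suppose (8) holds. Every $N\in X$ is a nonnegative multiple of a difference of probability measures. It follows that $\widehat\Gamma$ consists of the bounded Borel functions with $g(x)-g(y)\le c(x,y)$ for all $x,y$. This set is a lattice.

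Conversely, suppose $\widehat\Gamma$ is a lattice. Put $c(x,y)=\sup_{g\in\Gamma}\{g(x)-g(y)\}$, which is nonnegative and LSC. The inequality "$\le$" in (8) is immediate. By Kantorovich duality [19, Theorem 1.3], the right side of (8) is the supremum of $E_Q[\psi_0]-E_P[\psi_1]$ over $\psi_0,\psi_1\in C_b(S)$ with $\psi_0(x)-\psi_1(y)\le c(x,y)$.

Fix such a pair, with $|\psi_i|\le B$. Given $\epsilon>0$, choose a nonempty compact set $S_0$ whose complement has $Q$- and $P$-measure at most $\epsilon$. We use the covering argument from the lattice form of the Stone–Weierstrass theorem. For $x,y\in S_0$, the definition of $c$ gives $g_{xy}\in\Gamma+\mathbb R$ with

$$g_{xy}(x)>\psi_0(x)-\epsilon,\qquad g_{xy}(y)<\psi_1(y)+\epsilon.$$

For fixed $x$, compactness gives a minimum $g_x$ of finitely many $g_{xy}$ such that $g_x<\psi_1+\epsilon$ on $S_0$ and $g_x(x)>\psi_0(x)-\epsilon$. A maximum $g$ of finitely many $g_x$ then satisfies $\psi_0-\epsilon<g<\psi_1+\epsilon$ on $S_0$. These inequalities persist for $(g\wedge B)\vee(-B)\in\widehat\Gamma$. Hence

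$$W^\Gamma(Q,P)\ge E_Q[\psi_0]-E_P[\psi_1]-(2+4B)\epsilon.$$

Letting $\epsilon\to0$ and taking the supremum over $\psi_0,\psi_1$ proves (8). ∎

## References

[1] R. Agrawal and T. Horel. Optimal bounds between $f$-divergences and integral probability metrics. *J. Mach. Learn. Res.* 22, 2021.

[2] R. Baptista, P. Birmpa, M. A. Katsoulakis, L. Rey-Bellet and B. J. Zhang. Proximal optimal transport divergences. arXiv:2505.12097.

[3] J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis and L. Rey-Bellet. $(f,\Gamma)$-Divergences: Interpolating between $f$-divergences and integral probability metrics. *J. Mach. Learn. Res.* 23, 2022. Theorem numbers refer to arXiv:2011.05953.

[4] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* 16, 1965.

[5] F. Cipriani and G. Grillo. Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces. *J. Reine Angew. Math.* 562, 2003.

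[6] P. Dupuis and Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM Control Optim. Calc. Var.* 28, 2022.

[7] F. Ekbatani, B. Natura and L. A. Végh. Circuit imbalance measures and linear programming. In *Surveys in Combinatorics 2022*. Cambridge University Press, 2022.

[8] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.

[9] F. Farnia and D. Tse. A convex duality framework for GANs. *NeurIPS*, 2018.

[10] M. Jacobs, I. Kim and J. Tong. The $L^1$-contraction principle in optimal transport. arXiv:2006.09557.

[11] F. Léger and M. Sylvestre. A synthetic approach to comparison principles for variational problems, with applications to optimal transport. arXiv:2506.18884.

[12] S. Liu and K. Chaudhuri. The inductive bias of restricted $f$-GANs. arXiv:1809.04542.

[13] A. Müller. Integral probability metrics and their generating classes of functions. *Adv. Appl. Probab.* 29, 1997.

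[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[16] V. Stein, S. Neumayer, N. Rux and G. Steidl. Wasserstein gradient flows for Moreau envelopes of $f$-divergences in reproducing kernel Hilbert spaces. arXiv:2402.04613.

[17] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112, 1989.

[18] D. Terjék. Moreau–Yosida $f$-divergences. *ICML*, 2021.

[19] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
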